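# A Critical Hidden Dimension in the High-Sparsity Toy Model of Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the loss of the Toy Model of Superposition (TMS) can be lowered when the hidden dimension $r$ is fixed and the number of features $c$ grows. The setting is that of Chen et al. (2023): tied weights, a ReLU with bias, and inputs with one active feature of uniform magnitude. We measure the improvement over the zero network in units of one perfectly reconstructed feature. For $r\le 3$ we prove that no parameter improves by more than an absolute constant, so the known polygons are optimal up to a constant factor. For $r\ge4$ the best improvement has order $c^{(r-3)/(r-1)}$, and the sphere packing density in dimension $r-1$ determines the coefficient up to a factor $1+O(\log r/r)$. For $r\ge4$ and a standard Gaussian prior, we then show that the posterior attains a vanishing fraction of this improvement when the sample size is $n=o(c^{(r+5)/(r-1)})$. This exponent is sharp for the training loss. Ranking phases by loss and learning coefficient alone would predict near-optimality once $n\gg c^{(r+1)/(r-1)}\log c$.

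## 1 Introduction

The Toy Model of Superposition of Elhage et al. (2022) compresses $c$ sparse features into $r$ hidden dimensions. Chen et al. (2023) computed its population loss in the high sparsity limit and found, for $r=2$, a family of critical points given by regular polygons. In their experiments both SGD and the Bayesian posterior descend a staircase of such polygons, trading lower loss for higher complexity. This paper asks how far down any such staircase can go.

Define the *gain* of a parameter to be its improvement in loss over the zero network, scaled so that reconstructing one feature perfectly has gain $1$. By the values in Appendix H of Chen et al., the standard $k$-gons for $k=5,6,7,8$ have gains $4.76$, $5.13$, $5.25$ and $5.23$. Positive biases on the unused features add less than $3/4$. So these polygons stop improving at a gain of about six. Their classification is partial, however, and it leaves room for irregular configurations whose gain grows with $c$.

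We show that such configurations exist exactly when $r\ge4$. A simple count suggests why. If the nearest neighbours of a feature lie at angle $\theta$, then a bias that silences them lets the feature be decoded only on a fraction of order $\theta^2$ of its range. There is room for about $\theta^{-(r-1)}$ such features, which gives a gain of about $\theta^{3-r}$.

This count does not give a lower bound on the loss. Columns may have very different lengths, neurons may tolerate interference, and many angular scales may be used at once. At $r=3$ each scale offers a constant gain, and one has to show that these gains cannot be added. Moreover the count gives the wrong answer when encoder and decoder are untied (Remark 3.5).

Section 3 sets up the model. Our **first contribution** is a lower bound on the loss that holds at every parameter, with a construction whose gain matches it up to a constant factor for each fixed $r$ (Section 3.3). Our **second contribution** relates that constant to sphere packing (Section 3.4). Our **third contribution** is a lower bound on the number of samples that the posterior needs in order to approach the optimum, for $r\ge4$ and a standard Gaussian prior (Section 4). It shows that, for large $c$, the balance between loss and learning coefficient underestimates this sample size by a power of $c$.

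## 2 Related work

Without the nonlinearity and the bias, the problem is principal component analysis (Baldi and Hornik, 1989) and the gain is at most $r$. Elhage et al. (2022) observed that negative biases filter out interference, and they compared the learned geometry to the Thomson problem. Our construction uses that mechanism. Chen et al. (2023) is the closest work. It analyses particular critical points and does not bound the loss from below over the whole parameter space.

Cowsik et al. (2024), Liu et al. (2025) and Guo et al. (2026) study the loss for large hidden dimension, using symmetry assumptions or approximations to the interference. Ivanitskiy et al. (2026) prove support recovery theorems for binary inputs.

The nearest rigorous loss bound we know is due to Basu Roy Chowdhury and Weiner (2026). They treat a tied autoencoder with odd power activation $t^k$, no bias, and features that are independently active with probability $p$. They bound the improvement over the zero network by $O(pr^k)$, whatever the number of features. Their proof uses the finite rank of a tensor power, which has no counterpart for the ReLU. We show that in the high-sparsity ReLU model a bound on the gain independent of $c$ holds if and only if $r\le3$. We know of no earlier determination of the optimal gain at fixed $r$.

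Two of our methods have classical origins. Bounding a weighted sum of overlapping caps at each point and then integrating goes back to Blichfeldt (1929). Locating a posterior by comparing prior masses is standard (Ghosal et al., 2000; Castillo, 2008), and Rubin et al. (2025) use it to bound the sample complexity of feature learning from below. The new ingredient is Lemma 3.2, which obtains a packing inequality from weight tying.

## 3 The Optimal Loss of the Toy Model

### 3.1 The TMS potential and the gain

The model is $f(x,w)=\operatorname{ReLU}(W^TWx+b)$ with $w=(W,b)\in M_{r,c}(\mathbb R)\times\mathbb R^c$. An input is a uniformly chosen standard basis vector multiplied by an independent uniform number in $[0,1]$. The population loss is $L(w)=\mathbb E\|x-f(x,w)\|^2$ and the TMS potential is $H=3cL$. Since $H(0)=c$, we define the **gain** and its supremum by
$$G(w)=c-H(w),\qquad \Gamma_r(c)=\sup_w G(w).$$

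Throughout, $d=r-1$, the columns of $W$ are $W_i$, and $l_i=\|W_i\|$. We write $W_i=l_iu_i$ with $u_i$ in the unit sphere $S^d$, chosen arbitrarily if $l_i=0$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $r$.

The response of output neuron $i$ to feature $j$ at magnitude $t$ is $y_{ij}(t)=\operatorname{ReLU}(t\,W_i\cdot W_j+b_i)$. Expanding the square in the loss gives
$$G=\sum_i g_i,\qquad g_i=6\int_0^1 t\,y_{ii}\,dt-\sum_{j=1}^c e_{ij},\qquad e_{ij}=3\int_0^1y_{ij}^2\,dt. \tag{1}$$
With $z=W_i\cdot W_j$, direct integration gives
$$e_{ij}=\frac{(z+b_i)^3}{z}\quad\text{if } b_i\le0<z+b_i,\qquad e_{ij}=z^2+3zb_i+3b_i^2\quad\text{if } z,b_i\ge0. \tag{2}$$
These are terms of the closed formula in Chen et al. (2023, Lemma 3.1).

Call $p_i=l_i^2+b_i$ the **peak** of neuron $i$, and call the neuron **live** if $p_i>0$. A neuron that is not live has $y_{ii}=0$ and $g_i\le0$. The **width** $h_i$ of a live neuron is the length of the interval on which $y_{ii}>0$. Thus $h_i=p_i/l_i^2$ if $b_i<0$, and $h_i=1$ otherwise.

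For a live neuron with $b_i\le0$ we have $6\int t\,y_{ii}=p_ih_i(3-h_i)$ and $e_{ii}=p_i^2h_i$. If $b_i>0$ we have $6\int t\,y_{ii}=2l_i^2+3b_i$ and $e_{ii}\ge p_i^2$. So every live neuron satisfies
$$g_i\le 3p_ih_i-E_i,\qquad\text{where}\quad E_i:=\sum_{j:\,W_i\cdot W_j\ge0}e_{ij}\ \ge\ p_i^2h_i. \tag{3}$$
A live neuron is **$\kappa$-selective** if $E_i\le\kappa p_ih_i$. By (3), such a neuron has $p_i\le\kappa$, and every neuron with positive gain is $3$-selective.

### 3.2 Code configurations

Let $A(s)$ be the largest number of points of $S^d$ with pairwise inner products at most $1-s$. Let $\Delta_d$ be the optimal sphere packing density in $\mathbb R^d$, and let $|S^d|$ and $|B^d|$ be the $d$-dimensional volumes of the unit sphere and the unit ball.

We use the following known result (see Borodachov et al., 2007). As $M\to\infty$, the largest possible minimum Euclidean distance among $M$ points of $S^d$ is asymptotic to $2\big(\Delta_d|S^d|/(M|B^d|)\big)^{1/d}$. Equivalently,
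$$\lim_{s\to0}s^{d/2}A(s)=a:=2^{d/2}\Delta_d\,|S^d|/|B^d|. \tag{4}$$
In particular $a_1s^{-d/2}\le A(s)\le a_2s^{-d/2}$ on $(0,1]$, for constants $0<a_1\le1\le a_2$ that depend on $r$.

Let $0<h\le1$, $p>0$, $M\le A(h)$ and $MN\le c$. To form the **code configuration** $w(h,M,N,p)$, take $M$ unit vectors with pairwise inner products at most $1-h$. Use each as the direction of $N$ columns of length $l=\sqrt{p/h}$, and give these columns the bias $-l^2(1-h)$. Set all other columns and biases to zero.

**Lemma 3.1.** *The gain of $w(h,M,N,p)$ is $MNph(3-h-Np)$. At $p=(3-h)/(2N)$ it equals $Mh(3-h)^2/4$.*

*Proof.* A used neuron responds with $(p/h)\operatorname{ReLU}(t-1+h)$ to the $N$ features in its own direction, and with $0$ to all others. Its gain is therefore $ph(3-h)-Np^2h$. Unused neurons never respond. ∎

### 3.3 The critical dimension

To each live neuron attach the cap $U_i=\{v\in S^d:\|v-u_i\|^2\le h_i/4\}$. These caps may overlap heavily, but their overlap is bounded once they are weighted by their peaks.

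**Lemma 3.2 (Packing lemma).** *Let $r\ge2$, let $w$ be any parameter, and let $I$ be its set of $\kappa$-selective neurons. Then*
$$\sum_{i\in I:\ v\in U_i}p_i\le14\kappa\quad\text{for every } v\in S^d,\qquad\text{and hence}\qquad\sum_{i\in I}p_ih_i^{d/2}\lesssim\kappa .$$

**Theorem 3.3.** *For $r\ge3$ there is a constant $C_r$ such that, for every $c$ and every parameter $w$,*
$$\sum_{i=1}^c\max(g_i,0)^{(r-1)/2}\le C_r. \tag{5}$$
*One may take $C_3=2016$. Consequently:*

1. *If $r\le3$, then $H(w)\ge c-2016$ for all $c$ and $w$.*
2. *If $r\ge4$, then $\Gamma_r(c)\asymp c^{(r-3)/(r-1)}$.*

*Proof of Lemma 3.2 and Theorem 3.3.* See Appendix A. ∎

In terms of the loss,
$$\tfrac13-\inf_wL(w)\asymp\begin{cases}c^{-1},& r\le3,\\ c^{-2/(r-1)},& r\ge4.\end{cases}$$
For $r=2$ and $c\ge7$, the heptagon of Chen et al. with all unused biases equal to $1/(2c)$ has gain approximately $6.0013-21/(4c)$. No parameter, critical or not, beats it by more than an absolute factor. We have not tried to optimise that factor.

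Inequality (5) also shows that at most $C_r\varepsilon^{-(r-1)/2}$ neurons have gain $\varepsilon$ or more. So the unbounded gain for $r\ge4$ has to come from many features that are each reconstructed only slightly.

### 3.4 The leading constant

**Theorem 3.4.** *Let $r\ge4$, and put*
$$K_r=\frac92\left(\frac{\Delta_d|S^d|}{|B^d|}\right)^{2/d},\qquad \omega_r=\frac{d^2}{(d-1)(d-2)}\left(\frac{2d^3}{1-2^{1-d/2}}\right)^{2/d}.$$
*Then*
$$K_r\le\liminf_{c\to\infty}\frac{\Gamma_r(c)}{c^{(r-3)/(r-1)}}\le\limsup_{c\to\infty}\frac{\Gamma_r(c)}{c^{(r-3)/(r-1)}}\le\omega_rK_r .$$

*Proof.* See Appendix B. ∎

As $r\to\infty$ we have $\omega_r=1+O(\log r/r)$, and $|S^d|/|B^d|$ grows like $\sqrt d$. Both limits therefore equal $\frac92\Delta_d^{2/d}\,(1+O(\log r/r))$. Finding them up to a factor $1+o(1)$ is equivalent to finding the exponential rate of the sphere packing density. For large $r$, unequal lengths, unequal biases and tolerated interference together give only a vanishing relative advantage over an optimal spherical code.

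**Remark 3.5.** Weight tying is necessary for these bounds. Consider the untied model $\operatorname{ReLU}(V^TWx+b)$ with $r=2$ and $b=0$. Place the features on the moment curve, with $W_j=(T^j,T^{2j})$ and $V_i=(T^{-i},-T^{-2i-1})$ for $T>1$. Then $V_i\cdot W_j$ equals $1-1/T$ for $j=i$, is at most $0$ for $j>i$, and is at most $1/T$ for $j<i$. So the loss tends to $0$ as $T\to\infty$, for every $c$.

## 4 Bayesian Learning with Many Features

### 4.1 The learning curve

Let $x_1,\dots,x_n$ be independent inputs, and let $\varphi$ be the standard Gaussian prior on $\mathbb R^D$, where $D=(r+1)c$. As in the experiments of Chen et al., the posterior is proportional to
$$\exp\Big(-\tfrac12\sum_k\|x_k-f(x_k,w)\|^2\Big)\varphi(w).$$
The free energy $F_n$ is minus the logarithm of the integral of this expression. We compare it with the value $F_n^0=\frac12\sum_k\|x_k\|^2$ of the zero network. The **training gain** is
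$$G_n(w)=\frac{3c}{n}\sum_{k=1}^n\Big(\|x_k\|^2-\|x_k-f(x_k,w)\|^2\Big).$$
It has expectation $G(w)$, and it splits over output neurons as $G_n=\sum_ig_{n,i}$. Define
$$n_0=c^{\frac{r+5}{r+1}}\log c,\qquad n_*=c^{\frac{r+5}{r-1}},\qquad\gamma=\min(n,n_*)^{\frac{r-3}{r+5}}.$$
Note that $\gamma\asymp\Gamma_r(c)$ when $n\ge n_*$.

**Theorem 4.1.** *Fix $r\ge4$ and let $c$ be sufficiently large. For every $n\ge1$, the following holds with probability at least $1-1/c$ over the data.*

1. *If $n\ge n_0$, then $F_n^0-F_n\asymp n\gamma/c$. Moreover the posterior gives mass at least $1-e^{-c}$ to a set on which*
$$G_n(w)\asymp\gamma,\qquad G(w)\lesssim\gamma,\qquad\|w\|^2\lesssim n\gamma/c.$$
2. *If $n<n_0$, then the posterior gives mass at least $1-e^{-c}$ to a set on which $G(w)\lesssim(c\log^{3/2}c)^{(r-3)/(r+1)}$.*

*In particular, if $n=o(n_*)$, the posterior concentrates on parameters with $G(w)=o(\Gamma_r(c))$.*

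*Proof.* See Appendix C. ∎

The estimates are two-sided for the free energy and the training gain. For the population gain of a posterior sample we prove only the upper bound.

Between $n_0$ and $n_*$, the training gain follows the power law $n^{(r-3)/(r+5)}$, independently of $c$. The parameters responsible differ from the polygons above, whose represented features have peaks of order one.

**Proposition 4.2.** *Fix $r\ge4$ and $p_0>0$, and let $c\to\infty$ with $n_0\le n=o(n_*)$. On the event and the set of Theorem 4.1(1), uniformly,*
$$\sum_{i:\ p_i\ge p_0}\max(g_{n,i},0)=o(\gamma).$$

*Proof.* See Appendix C.4. ∎

So in this range the training gain comes from neurons that respond only faintly to their own feature. Lemma 3.1 shows why this is favoured. Sharing each direction among $N$ features leaves the optimal gain unchanged, and it divides $\|b\|^2$ by $N$.

### 4.2 Consequences for internal model selection

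Following Watanabe (2009), Chen et al. rank phases $\alpha$ by $nL(w_\alpha)+\lambda_\alpha\log n+c_\alpha$, where $\lambda_\alpha$ is the local learning coefficient. They approximate $c_\alpha$ by $\frac12\|w_\alpha\|^2$. In their examples this term shifts the critical sample sizes, but the first two terms are the main determinant (their Appendix C).

For large $c$ this order of importance is reversed. Suppose phases are ranked by the first two terms only, with any coefficients in the usual range $0\le\lambda_\alpha\le D/2$. Then the gain of the selected phase is within
$$\frac{3cD\log n}{2n}=O\Big(\frac{c^2\log n}{n}\Big)$$
of the best gain among the phases. By Theorem 3.3 this difference is $o(\Gamma_r(c))$ once $n\gg c^{(r+1)/(r-1)}\log c$. Theorem 4.1 shows that the posterior needs polynomially more samples.

| $r$ | Order of the best gain | Two-term rule is near-optimal for | Posterior gain is $o(\Gamma_r(c))$ for |
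|---|---|---|---|
| $4$ | $c^{1/3}$ | $n\gg c^{5/3}\log c$ | $n\ll c^{3}$ |
| $5$ | $c^{1/2}$ | $n\gg c^{3/2}\log c$ | $n\ll c^{5/2}$ |
| $9$ | $c^{3/4}$ | $n\gg c^{5/4}\log c$ | $n\ll c^{7/4}$ |

This is consistent with Watanabe's expansion, which fixes the model and sends $n\to\infty$. In the proof of Theorem 4.1(1), all volume terms are $O(c\log n)$ and negligible. The exponent comes from balancing the loss against $\frac12\|w\|^2$.

## 5 Conclusion

In the tied, high-sparsity TMS the gain is bounded independently of the number of features exactly when $r\le3$. The limited gain of the polygons of Chen et al. therefore reflects a limit on all parameters in two dimensions. From $r=4$ onwards the optimal gain grows as a power of $c$, with a coefficient controlled by sphere packing. Under a standard Gaussian prior, the size of the required biases then determines how many samples are needed.

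We have not determined the exact value of $\sup_c\Gamma_2(c)$, and in particular whether the heptagon is a global minimum. We also leave open whether the limit in Theorem 3.4 exists, and whether $G\gtrsim\gamma$ holds in Theorem 4.1(1). The loss bound applies to every training method, but we make no claim about which of these configurations SGD finds.

## A Derivation of the lower bound on the potential

### A.1 Proof of Lemma 3.2

Fix $v$, and let $J=\{i\in I:v\in U_i\}$. For $i,j\in J$,
$$1-u_i\cdot u_j=\tfrac12\|u_i-u_j\|^2\le\|u_i-v\|^2+\|u_j-v\|^2\le\frac{h_i+h_j}{4}\le\frac12. \tag{6}$$
Hence $W_i\cdot W_j\ge0$, and $e_{ij}$ is one of the terms of $E_i$. Split $J$ into $J^-=\{i\in J:b_i<0\}$ and $J^+=\{i\in J:b_i\ge0\}$.

*Negative biases.* If $J^-$ is nonempty, choose $i\in J^-$ with $|b_i|$ minimal. Every $j\in J^-$ has $|b_j|=l_j^2(1-h_j)$, so
$$|b_i|\le\sqrt{|b_i||b_j|}=l_il_j\sqrt{(1-h_i)(1-h_j)}\le l_il_j\Big(1-\frac{h_i+h_j}2\Big).$$
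Together with (6) this gives $W_i\cdot W_j+b_i\ge l_il_j(h_i+h_j)/4$. Now use (2), the bound $W_i\cdot W_j\le l_il_j$, and the AM–GM inequality $(h_i+h_j)^3\ge\frac{27}4h_i^2h_j$. We obtain
$$e_{ij}\ge\frac{l_i^2l_j^2(h_i+h_j)^3}{64}\ge\frac{27}{256}\,p_ih_i\,p_j .$$
This holds for every $j\in J^-$, including $j=i$. Summing over $j$ and using $E_i\le\kappa p_ih_i$ gives $\sum_{j\in J^-}p_j\le\frac{256}{27}\kappa$.

*Nonnegative biases.* Put $X=\sum_{i\in J^+}b_i$ and $Y=\sum_{i\in J^+}l_i^2$, so that $\sum_{i\in J^+}p_i=X+Y$. By (2) and (6), $e_{ij}\ge3b_i^2+l_i^2l_j^2/4$ for $i,j\in J^+$. Two applications of Cauchy–Schwarz give
$$\kappa(X+Y)\ge\sum_{i,j\in J^+}e_{ij}\ge3X^2+\frac{Y^2}4\ge\frac3{13}(X+Y)^2 .$$
Thus $X+Y\le\frac{13}3\kappa$.

Since $\frac{256}{27}+\frac{13}3<14$, the first claim follows. For the second, integrate over $v$ and use that $U_i$ has normalised measure $\gtrsim h_i^{d/2}$. ∎

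When $r=3$ the normalised measure of $U_i$ is exactly $h_i/16$, so $\sum_{i\in I}p_ih_i\le224\kappa$.

### A.2 Proof of Theorem 3.3

A neuron with $g_i>0$ is $3$-selective, so $p_i\le3$. Since $d\ge2$,
$$g_i^{d/2}\le(3p_ih_i)^{d/2}\le3^{d-1}p_ih_i^{d/2}.$$
Lemma 3.2 now gives (5), with $C_3=3\cdot224\cdot3=2016$. This proves part 1 for $r=3$. Appending zero rows to $W$ extends it to smaller $r$.

For $r\ge4$, Hölder's inequality and (5) give $G\le C_r^{2/d}c^{1-2/d}$. Conversely, put $h=(a_1/c)^{2/d}$, so that $A(h)\ge c$. Lemma 3.1 with $M=c$ and $N=1$ gives a parameter of gain at least $ch=a_1^{2/d}c^{1-2/d}$. ∎

### A.3 The cost in bias

The Bayesian results use the following refinement.

**Lemma A.1.** *Let $r\ge4$, $0<\eta\le\frac12$ and $p_0>0$. Let $I$ be the set of $\kappa$-selective neurons of $w$, where $\kappa$ is an absolute constant. Then*
$$\sum_{i\in I}p_ih_i\lesssim\eta^{1-d/2}+\min\big\{c\eta,\ \eta^2\sqrt c\,\|b\|\big\}, \tag{7}$$
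$$\sum_{i\in I:\ p_i\ge p_0}p_ih_i\lesssim\eta^{1-d/2}+\eta^3\|b\|^2/p_0. \tag{8}$$
*The right side of (7) also bounds $G(w)$, up to a constant.*

*Proof.* Neurons with $h_i\ge\eta$ have $p_ih_i\le\eta^{1-d/2}p_ih_i^{d/2}$, and Lemma 3.2 bounds their total.

If $h_i<\eta$, then $b_i<0$ and $p_i=|b_i|h_i/(1-h_i)\le2\eta|b_i|$. Hence $p_ih_i\le\min\{\kappa\eta,2\eta^2|b_i|\}$. If also $p_i\ge p_0$, then $p_ih_i\le p_i^2h_i/p_0\le4\eta^3b_i^2/p_0$. Summing, with $\sum_i|b_i|\le\sqrt c\,\|b\|$, proves (7) and (8). The last claim follows from (3) with $\kappa=3$. ∎

## B Derivation of the leading constant

*Lower bound.* Fix $0<\varepsilon<1$ and put $h=((1-\varepsilon)a/c)^{2/d}$. By (4), $A(h)\ge c$ for large $c$. Lemma 3.1 then gives $\Gamma_r(c)\ge ch(3-h)^2/4$. Since $\frac94a^{2/d}=K_r$, letting $c\to\infty$ and then $\varepsilon\to0$ proves the first inequality.

*Upper bound.* Live neurons with $b_i\ge0$ have $h_i=1$. By (3) and Lemma 3.2 their total gain is at most a constant depending on $r$. So it suffices to treat the live neurons with negative bias. Number them so that $l_1\ge l_2\ge\cdots$, and put
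$$s_{ij}=1-u_i\cdot u_j,\qquad N_i=\sum_{j\le i}\max(1-s_{ij}/h_i,\,0)^3\ \ge1 .$$

Suppose $j\le i$ and $s_{ij}<h_i$. Then $W_i\cdot W_j\ge l_i^2(1-s_{ij})$. Since $e_{ij}$ is nondecreasing in $W_i\cdot W_j$, formula (2) gives
$$e_{ij}\ge\frac{l_i^4(h_i-s_{ij})^3}{1-s_{ij}}\ge p_i^2h_i(1-s_{ij}/h_i)^3 .$$
By (3),
$$g_i\le3p_ih_i-N_ip_i^2h_i\le\frac94\cdot\frac{h_i}{N_i}. \tag{9}$$

For $0<\tau<1$ we bound the size of $S_\tau=\{i:h_i/N_i>\tau\}$. For $k\ge0$, let $S_{\tau,k}$ consist of those $i\in S_\tau$ with $2^k\le N_i<2^{k+1}$. Its members have $h_i>2^k\tau$, so it is empty unless $2^k\tau<1$.

Say that $i,j\in S_{\tau,k}$ *conflict* if $s_{ij}<(1-1/d)2^k\tau$. Each $j\le i$ that conflicts with $i$ contributes more than $d^{-3}$ to $N_i$. So there are fewer than $2^{k+1}d^3$ such $j$. Greedy colouring in increasing order of index therefore splits $S_{\tau,k}$ into at most $2^{k+1}d^3$ classes, none containing two distinct conflicting neurons. It follows that
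$$|S_\tau|\le\Psi(\tau):=\sum_{k\ge0:\ 2^k\tau<1}2^{k+1}d^3\,A\big((1-1/d)2^k\tau\big).$$

The function $\Psi$ is nonincreasing and does not depend on $c$ or $w$. Since $d\ge3$, the series $\sum_k2^{k(1-d/2)}$ converges. By (4) and dominated convergence,
$$\lim_{\tau\to0}\tau^{d/2}\Psi(\tau)=\beta:=\frac{2d^3(1-1/d)^{-d/2}\,a}{1-2^{1-d/2}}.$$
Fix $\beta'>\beta$, and choose $\tau_0$ so that $\Psi(\tau)\le\beta'\tau^{-d/2}$ for $\tau\le\tau_0$. Then
$$\sum_i\frac{h_i}{N_i}=\int_0^1|S_\tau|\,d\tau\le\int_0^\infty\min\{c,\beta'\tau^{-d/2}\}\,d\tau+\Psi(\tau_0)=\frac d{d-2}(\beta')^{2/d}c^{1-2/d}+\Psi(\tau_0).$$
Combine this with (9), and let $c\to\infty$ and then $\beta'\to\beta$. The upper limit is at most $\frac94\cdot\frac d{d-2}\beta^{2/d}=\omega_rK_r$. ∎

## C Analysis of the posterior

Here $r\ge4$ is fixed and $c$ is large. Put $m=n/c$ and $\eta=\min(n,n_*)^{-2/(d+6)}$, so that
$$\gamma=\eta^{1-d/2},\qquad\eta\ge c^{-2/d},\qquad\eta\ge n^{-2/(d+6)}.$$
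The posterior is $Z^{-1}e^{mG_n(w)/6}\varphi(w)$, where $\log Z=F_n^0-F_n$.

### C.1 The sample

In C.1 and C.2 we assume $n\ge c\log^3c$. Let $\mu_j$ be the measure on $[0,1]$ that puts mass $1/m$ at the magnitude of each sample of feature $j$. Then
$$g_{n,i}=6\int t\,y_{ii}\,d\mu_i-3\sum_j\int y_{ij}^2\,d\mu_j .$$

Divide $[0,1]$ into intervals of length $\delta=1/\lfloor m/(24\log n)\rfloor$. Uniformly in $n\ge c\log^3c$, we have $\delta\to0$ and $m\delta^2\lesssim(\log n)^2/m\to0$.

The number of samples of a given feature in a given interval is binomial with mean $m\delta\ge24\log n$. By the Chernoff bounds, it lies between half and twice its mean except with probability at most $2n^{-3}$. There are at most $n$ pairs of a feature and an interval. So with probability at least $1-1/c$, every interval has $\mu_j$-measure in $[\delta/2,2\delta]$ for every $j$.

We work on this event. For $0\le z\le1$ and every nondecreasing $F\ge0$, it implies
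$$\frac{z-\delta}2\le\mu_j([1-z,1])\le2(z+\delta),\qquad\int F\,d\mu_j\ge\frac12\int_0^{1-\delta}F\,dt. \tag{10}$$
The last inequality follows by comparing $F$ on each interval with $F$ on the preceding one.

### C.2 A uniform bound on the training gain

Given $w$, put $w'=(\sqrt{1-\delta}\,W,b)$, and mark the quantities belonging to $w'$ with primes. Then $y'_{ij}(t)=y_{ij}((1-\delta)t)$. If $W_i\cdot W_j\ge0$, then $y_{ij}$ is nondecreasing, and (10) gives
$$3\int y_{ij}^2\,d\mu_j\ge\frac{1-\delta}2\,e'_{ij}\ge\frac{e'_{ij}}4 .$$
A neuron that is not live in $w$ has $g_{n,i}\le0$. A live neuron has
$$g_{n,i}\le12p_i(h_i+\delta)-E_i'/4 .$$
There are two cases.

- If $h_i<2\delta$, then $b_i<0$ and $p_i=l_i^2h_i$. So $g_{n,i}\le72\delta^2l_i^2$.
- If $h_i\ge2\delta$, then $l_i^2h_i\le p_i$ gives $p_i'=p_i-\delta l_i^2\ge p_i/2$, and hence $h_i'\ge h_i/2$. So $g_{n,i}\le72p_i'h_i'-E_i'/4$. This is positive only if $i$ is $288$-selective for $w'$.

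Let $I'$ be the set of $288$-selective neurons of $w'$. We have shown that
$$G_n(w)\le72\sum_{i\in I'}p_i'h_i'+72\delta^2\|w\|^2 .$$

Now apply (7), noting that $w'$ has the same biases as $w$. If $n\ge n_*$, then $c\eta=\gamma$. If $n\le n_*$, then $n\eta^4=\gamma$, that is, $\eta^2\sqrt c=\sqrt{\gamma/m}$. In both cases, for all $w$,
$$\max\{G(w),G_n(w)\}\lesssim\gamma+\sqrt{\gamma/m}\,\|w\|+\delta^2\|w\|^2. \tag{11}$$
Since $m\delta^2\to0$, the AM–GM inequality gives a constant $C=C(r)$ with
$$mG_n(w)/6\le Cm\gamma+\|w\|^2/4\qquad\text{for all } w. \tag{12}$$

We also record a tail bound. Suppose $mG_n(w)/6\le X+\|w\|^2/4$ for all $w$. Since $\int e^{3\|w\|^2/8}\varphi\,dw=2^D$, every $R\ge0$ satisfies
$$\int_{\|w\|\ge R}e^{mG_n/6}\varphi\,dw\le2^De^{X-R^2/8}. \tag{13}$$

### C.3 A lower bound on the marginal likelihood

Let $n\ge n_0$. Then $c\le n^{(d+2)/(d+6)}$, so $m\ge n^{4/(d+6)}$. It follows that
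$$m\eta^2\ge1,\qquad n\eta^{3+d/2}\ge1,\qquad\delta=o(\eta). \tag{14}$$
We also have
$$\frac{m\gamma}{c\log n}=\min\left\{\frac{n^{(2d+4)/(d+6)}}{c^2\log n},\ \frac{n}{c^{1+2/d}\log n}\right\}\longrightarrow\infty \tag{15}$$
uniformly in $n\ge n_0$. Indeed both terms increase with $n$. At $n=n_0$ both diverge, because $d\ge3$ gives $2d+4>d+6$ and $4/(d+2)>2/d$.

Let $w_0=w(h,M,N,p)$ be the code configuration with
$$h=400\eta,\qquad M=\lfloor a_1h^{-d/2}\rfloor,\qquad N=\lfloor c/M\rfloor,\qquad p=\frac1{64N}.$$
For large $c$ we have $4\delta\le h\le1$, $1\le M\le c$, $N\ge c/(2M)$ and $Mh\asymp\gamma$.

*Its training gain.* A used neuron has $t\,y_{ii}(t)\ge p/4$ on $[1-h/2,1]$. It responds to $N$ features, and each response is at most $p$ and is supported in $[1-h,1]$. By (10),
$$g_{n,i}\ge6\cdot\frac p4\cdot\frac h8-8Np^2h=\frac h{1024N}.$$
Therefore $G_n(w_0)\ge Mh/1024$.

*Its norm.* Each used neuron has $|b_i|\le l_i^2\le1/(Nh)$. By (14),
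$$\|w_0\|^2\le\frac Mh+\frac{2M^2}{ch^2}\le mMh\left(\frac1{mh^2}+\frac2{nh^{3+d/2}}\right)\le\frac{mMh}{50000}.$$

*A neighbourhood.* Consider the cube $\|w-w_0\|_\infty\le n^{-6}$. On it all coordinates are $O(n)$. So every output is $O(n^2)$ and is $O(n)$-Lipschitz in $w$ for the sup norm, and $G_n$ is $O(c^2n^3)$-Lipschitz. Since $c\le n$, we get $G_n\ge G_n(w_0)-1$ on the cube. Its prior mass is at least $\exp(-\|w_0\|^2-O(c\log n))$. Hence
$$\log Z\ge\frac m6\Big(\frac{Mh}{1024}-1\Big)-\frac{mMh}{50000}-O(c\log n).$$
By (15) and $Mh\asymp\gamma\to\infty$, there is $\theta=\theta(r)>0$ with
$$\log Z\ge\theta m\gamma. \tag{16}$$

### C.4 Completion of the proofs

*Proof of Theorem 4.1(1).* By (15), $D=o(m\gamma)$. So (12) and (13) with $R=0$ give $\log Z\lesssim m\gamma$. Together with (16), this proves the statement about the free energy.

By (16), the set $\{G_n\le3\theta\gamma\}$ has posterior mass at most $e^{-\theta m\gamma/2}$. By (12), (13) and $Z\ge1$, the set $\{\|w\|^2\ge8(C+2)m\gamma\}$ has posterior mass at most $e^{-m\gamma}$. By (15) these two masses sum to at most $e^{-c}$. Outside the two sets, (11) and $m\delta^2\to0$ give $G\lesssim\gamma$ and $G_n\lesssim\gamma$. ∎

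*Proof of Theorem 4.1(2).* If $l_i\le1$ and $b_i\le-1$ for all $i$, the network outputs zero on every input. This set has prior mass $e^{-O(c)}$, so $Z\ge e^{-O(c)}$.

If $c\log^3c\le n<n_0$, then (12) holds, and $m\gamma\le n_0^{(2d+4)/(d+6)}/c\le c\log^2c$. If $n<c\log^3c$, then $mG_n/6\le n/2$ for every dataset. In both cases (13) applies with $X=O(c\log^3c)$. So $\|w\|^2\lesssim c\log^3c$ outside a set of posterior mass $e^{-c}$.

For such $w$ we have $\sqrt c\,\|b\|\lesssim B:=c\log^{3/2}c$. Lemma A.1, with $B^{-2/(d+2)}$ in place of $\eta$, gives $G\lesssim B^{(d-2)/(d+2)}$, as claimed.

The final assertion of the theorem follows from Theorem 3.3. The bound in part 2 is $o(c^{(r-3)/(r-1)})$, and so is $\gamma$ when $n=o(n_*)$. ∎

*Proof of Proposition 4.2.* Fix $T\ge1$, and apply the two cases of C.2 to the neurons with $p_i\ge p_0$. In the second case $p_i'\ge p_0/2$. Now apply (8) to $w'$ with $T\eta$ in place of $\eta$, and use $\|w\|^2\lesssim m\gamma$. This gives
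$$\sum_{i:\ p_i\ge p_0}\max(g_{n,i},0)\lesssim\gamma\left(T^{1-d/2}+\frac{T^3m\eta^3}{p_0}+m\delta^2\right).$$
Here $m\eta^3=(n/n_*)^{d/(d+6)}\to0$ and $m\delta^2\to0$. Let $c\to\infty$ and then $T\to\infty$. ∎
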